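# Belief Propagation from Uniformly Random Beliefs Is Bayes Optimal at Polylogarithmic Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze nonlinear corrected propagation in the binary Contextual Stochastic Block Model (CSBM). The network is standard belief propagation (BP), whose global field plays the role of the rank-one stationary correction. Decelle, Krzakala, Moore and Zdeborová conjectured that BP started at random reaches the Bayes-optimal accuracy. We prove this for every fixed signal strength above the Kesten–Stigum threshold when the average degree satisfies $\log^B n\le d\le\sqrt n$, where $B$ is an absolute constant. The vertices may start from independent uniformly random beliefs. No spectral start, small initial scale, sample splitting or added noise is used. The optimal accuracy is reached within $\log n/(2\log\lambda)+\omega(1)$ layers, for an explicit $\lambda>1$, and it persists up to depth $d^{c}$. Before finding the classes, BP passes through a chaotic phase. We control this phase by entrywise bounds on a hierarchy of derivatives of the network.

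## 1 Introduction

Repeated graph convolution drives node features toward a stationary direction that carries no class information. Wang, Baranwal and Fountoulakis (2024) showed that subtracting this direction preserves the classes of a CSBM through $O(\log n)$ layers. Chen, Li, Qin and Hou (2026) obtained the analogous result for the degree-normalized operator. Both theories concern linear layers at polylogarithmic degree, and both need a strong graph signal and informative features. Chen et al. list nonlinear layers among their open directions.

We ask whether deep nonlinear corrected propagation extracts all the information in the graph, even when the features carry none. Let $p$ and $q$ be the edge probabilities within and between classes, and put
$$
\bar p=\frac{p+q}{2},\qquad d=n\bar p,\qquad \gamma=\frac{p-q}{p+q},\qquad \kappa=d\gamma^2,\qquad f(z)=\operatorname{artanh}(\gamma\tanh z).
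$$
Starting from the features, $Z^0_i=Z^0_{i\to j}=x_i$, we iterate
$$
Z_i^{t+1}=\sum_{j\sim i}f(Z^t_{j\to i})-\gamma\bar p\sum_{j=1}^n\tanh Z_j^t,
\qquad
Z^{t+1}_{i\to j}=Z_i^{t+1}-f(Z^t_{j\to i}).
\tag{1}
$$
To first order in $\gamma$, a layer applies $\tanh$ and then the corrected adjacency $\gamma(A-\bar p\mathbf 1\mathbf 1^\top)$. Recursion (1) is also the BP algorithm of Decelle et al. (2011), with parallel updates. They conjectured that it is optimal from a random start.

The difficulty is that a random start of order one does not keep (1) near zero, where it could be linearized. The beliefs become confident and almost uncorrelated with the labels, and perturbations grow exponentially. A signal of size $n^{-1/2}$ must be followed through this phase for order $\log n$ layers, which is much more than the diameter of the graph.

Our contributions are the following.

- **Optimal recovery from random features.** For every $\kappa>1$, recursion (1) reaches the Bayes-optimal accuracy from uniformly random beliefs. Both homophilous and heterophilous graphs are covered.
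- **No loss at larger depth.** The accuracy remains optimal at every depth up to $d^c$.
- **State evolution through the chaotic phase.** A two-dimensional recursion describes each layer, for arbitrary initial features of order one.
- **Entrywise derivative bounds.** Every mixed derivative of a node's output gains a small factor for each other vertex that it involves.

## 2 Related Work

**Corrected propagation and depth.** Oversmoothing was analyzed by Oono and Suzuki (2020), among others. The corrected linear operators are those of Wang et al. (2024) and Chen et al. (2026). Duranthon and Zdeborová (2025) predict the accuracy of deep linear networks by the replica method. Baranwal (2026) studies the value of depth on the limiting tree when the features are informative.

**Belief propagation in block models.** At constant degree, detection for $\kappa>1$ is due to Massoulié (2014) and Mossel, Neeman and Sly (2018); see also Bordenave, Lelarge and Massoulié (2018). BP attains the optimal accuracy when it refines an informative estimate (Mossel, Neeman and Sly, 2016; Yu and Polyanskiy, 2024). It also does so from the second non-backtracking eigenvector (Hopkins et al., 2026). Mossel, Neeman and Sly (2016) record the conjecture that uniformly random initial messages suffice. Abbe and Sandon (2016) note the lack of a method for such a start and linearize BP instead. For growing degree, Deshpande, Abbe and Montanari (2017) computed the Bayes-optimal error.

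**Long-time message passing and the closest prior work.** State evolution was proved for a bounded number of steps by Bayati and Montanari (2011), and extended to non-Gaussian matrices by Bayati, Lelarge and Montanari (2015). Li and Wei (2022) reach polynomially many steps for Gaussian matrices. The closest result to ours is that of Li, Fan and Wei (2023), who analyze approximate message passing from a random start in Gaussian $\mathbb Z_2$ synchronization. Their algorithm rescales the activation so that it is nearly linear until the signal appears, and their proof relies on Gaussianity. We treat a sparse graph and leave BP unchanged.

**Borrowed ideas.** Removing one vertex is the cavity method. Improving a crude bound by iteration is standard in local laws for random matrices. Our escape argument shows that the trapped initial conditions form a thin slab, as in the saddle-point analysis of Jin et al. (2017).

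## 3 Preliminaries

We write $\langle u\rangle=n^{-1}\sum_iu_i$, with products taken coordinatewise. The symbol $|\cdot|$ denotes absolute value or Euclidean norm. Constants $C$ and $c'$ may depend on $\kappa$ and on the other fixed data of a statement. Define
$$
m_i^t=\tanh Z_i^t,\qquad D_i^t=1-(m_i^t)^2,\qquad a_t=\langle y\,m^t\rangle,\qquad b_t=\langle (m^t)^2\rangle ,
$$
where $y\in\{\pm1\}^n$ is the label vector. The state evolution map is
$$
\Phi(a,b)=\big(\mathbb E\tanh G,\ \mathbb E\tanh^2G\big),\qquad G\sim\mathcal N(\kappa a,\kappa b).
$$
For $\kappa>1$ it has three fixed points with $b>0$ (Lemma B.1). These are an uninformative point $(0,\bar b)$ and two informative points $(\pm b_*,b_*)$. Set
$$
\lambda=\kappa(1-\bar b)\in(1,\sqrt\kappa),\qquad k_*=\frac{\log n}{2\log\lambda}.
$$
Thus $\lambda$ is the growth rate of the overlap near $(0,\bar b)$, and $\lambda^{k_*}=\sqrt n$.

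## 4 Main Results

**Definition 4.1 (CSBM).** The labels $y_i$ are independent uniform signs. Given the labels, each pair $\{i,j\}$ is an edge independently with probability $p_{ij}=\bar p(1+\gamma y_iy_j)$. The features are $x_i=\mu y_i+g_i$, where $|\mu|\le1$ may depend on $n$. The $g_i$ are i.i.d., independent of the graph and the labels, and have a fixed density with finite Fisher information.

Gaussian $g_i$ give the usual one-dimensional CSBM. Taking $\mu=0$ and the density $\frac12\operatorname{sech}^2$ gives independent uniformly random initial beliefs.

For comparison, the binary theorem of Chen et al. (2026) gives exact recovery after $k=O(\log n)$ linear layers. It requires $\kappa\gtrsim k^2\log n$ and a feature signal of order at least $\sqrt{\log n/n}$. We keep $\kappa$ fixed, so exact recovery is impossible and the goal is the best possible accuracy.

**Theorem 4.2 (Optimal recovery from random features).** There are absolute constants $B,c>0$ with the following property. Fix $\kappa>1$, let $\log^Bn\le d\le\sqrt n$, and let $s_n\to\infty$. There is a random sign $\varsigma$ such that, in probability and uniformly over $k_*+s_n\le k\le d^c$,
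$$
\varsigma a_k\to b_*,\qquad b_k\to b_*,\qquad
\frac1n\#\{i:\operatorname{sign}Z_i^k=\varsigma y_i\}\to\mathbb P\big(\mathcal N(0,1)\le\sqrt{\kappa b_*}\big).
$$
If $\mu=0$, no estimator has a larger limiting expected accuracy, measured up to a global sign. In that case BP also computes the posterior pair correlations at these depths:
$$
\frac1{n^2}\sum_{i,j}\mathbb E\big(m_i^km_j^k-\mathbb E[y_iy_j\mid A]\big)^2\to0 .
$$

**Remark 4.3.** The condition $\kappa>1$ is necessary. If $\kappa\le1$ and $\mu=0$, no estimator beats chance (Theorem A.3).

The second result describes every layer and makes no distributional assumption on the features. Let $\ell=\lfloor d^c\rfloor$, and let $T$ be the largest integer with $\lambda^T\le\ell\sqrt n$.

**Theorem 4.4 (State evolution through the chaotic phase).** Let $\kappa$ and $d$ be as above. Fix $c_0>0$ and a bounded function $\varphi$ with three bounded derivatives. Let $y\in\{\pm1\}^n$ and $x\in\mathbb R^n$ be deterministic with $b_0\ge c_0$. For large $n$, with probability at least $1-e^{-\ell}$,
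$$
\Big|\langle\varphi(yZ^{t+1})\rangle-\mathbb E\,\varphi\big(\mathcal N(\kappa a_t,\kappa b_t)\big)\Big|\le\ell^{-2}
$$
for all $t<T$. On the same event, if $|a_T|\ge b_*/2$, the bound holds for all $t<\ell$.

**Proof roadmap and key technical estimate.** Add an external field $h_v^s$ at vertex $v$ in layer $s$. We prove that, with high probability, for $t\le T$ and distinct vertices $v_1,\dots,v_r\ne i$ with $1\le r\le\ell^3$,
$$
\left|\frac{\partial^rZ_i^t}{\partial h_{v_1}^{s_1}\cdots\partial h_{v_r}^{s_r}}\right|\le (r!)^2\Big(\frac{100}{R}\Big)^r
\tag{Key}
$$
at $h=0$, where $R$ is a small power of $d$.

Given (Key), we attach the edges of one vertex in continuous time and apply a martingale inequality (Lemma B.3). This shows that the vertex receives a sum of nearly independent terms, together with an echo of its own output. The echo satisfies a contracting recursion because $\kappa(1-\bar b)^2<1$.

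The same calculation applies to each derivative, using derivatives of slightly higher order. It gives their growth rates and reproves (Key) one layer later. We begin with enough orders of differentiation to afford the loss at every layer.

Finally, until BP leaves the uninformative phase, shifting the features by $zy$ changes $a_t$ at rate at least $c'\lambda^t$. Shifts much smaller than $n^{-1/2}$ barely change the law of the features. Hence BP must leave once $\lambda^t\gg\sqrt n$.

The proofs are in Appendices A–C.

## 5 Discussion and Limitations

The uninformative phase is chaotic in a precise sense. At $(0,\bar b)$, state evolution multiplies the variance of a small independent perturbation by $\kappa\,\mathbb E\operatorname{sech}^4G$. This exceeds one by the Gaussian Poincaré inequality. It is, however, smaller than $\lambda$. The signal therefore emerges before the influence of one vertex becomes macroscopic.

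Several limitations remain.

- The original conjecture concerns constant degree, which we do not reach. Our exponent $B$ is large and has not been optimized.
- All messages leaving a vertex start from that vertex's feature. We do not treat independent values on different edges, or sequential updates.
- The depth $k_*$ is an upper bound on the escape time. We expect it to be sharp for $\mu=0$, but do not prove this.
- The parameters $p$ and $q$ are known, and there are two classes.

## 6 Conclusion and Future Work

At polylogarithmic degree, nonlinear corrected propagation reaches the Bayes-optimal accuracy from pure noise whenever the classes are detectable. It then keeps this accuracy far beyond logarithmic depth. The proof rests on entrywise derivative bounds that survive a chaotic transient. Constant degree, several classes and trained layers are the natural next problems.

## Appendix A. Mathematical Tools

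**Theorem A.1 (Bernstein's inequality in Hilbert space; Kallenberg and Sztencel, 1991; Pinelis, 1994).** Let $M$ be a Hilbert-valued martingale started at zero, with jumps at most $\beta$ and predictable quadratic variation at most $\alpha^2$. For $L\ge1$,
$$
\mathbb P\big(\sup|M|>C(\alpha\sqrt L+\beta L)\big)\le Ce^{-L}.
$$

We also use the corresponding bound for averages of bounded vectors sampled without replacement. It follows from the convex comparison of Hoeffding (1963).

Realize the graph as $A_{ij}=\mathbf 1\{U_{ij}\le p_{ij}\}$, with independent uniform variables $U_{ij}=U_{ji}$. Fix a vertex $w$ and numbers $\tau_j\in[0,1]$. For $j\ne w$ and $u\in[0,1]$, put
$$
A_j(u)=\mathbf 1\{U_{wj}\le u\tau_jp_{wj}\},\qquad W_j(u)=\gamma\big(A_j(u)-u\tau_j\bar p\big).
$$
The filtration is generated by these processes and by all $U_{ij}$ with $i,j\ne w$.

**Lemma A.2.** Let $H_j(u)$ be predictable and Hilbert-valued, with $|H_j|\le\beta$ and $\langle|H|^2\rangle\le\alpha^2$. If $1\le L\le d\le\sqrt n$, then with probability at least $1-Ce^{-c'L}$,
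$$
\Big|\sum_j\int H_j\,dW_j\Big|\le CL(\alpha+|\gamma|\beta),\qquad
\Big|\gamma^2\sum_j\int H_j\,dA_j-\kappa\int\langle\tau H\rangle\,du\Big|\le CL|\gamma|\beta .
$$

*Proof.* The intensity of $A_j$ is $(1-A_j)\big(\tau_j\bar p(1+\gamma y_wy_j)+O(\bar p^2)\big)$. At most $3d$ edges arrive, except with probability $e^{-c'd}$. The compensator of the first sum is then
$$
\kappa y_w\int\langle\tau yH\rangle\,du+O(|\gamma|\beta\bar pd),
$$
and $\bar pd\le1$. Its martingale part has jumps at most $|\gamma|\beta$ and quadratic variation at most $C\alpha^2$. Apply Theorem A.1. The second sum is treated in the same way. ∎

**Theorem A.3 (Deshpande, Abbe and Montanari, 2017).** If $d\to\infty$, $d=o(n)$ and $d\gamma^2=\kappa$, then
$$
n^{-2}\sum_{i,j}\mathbb E\big(y_iy_j-\mathbb E[y_iy_j\mid A]\big)^2
$$
tends to $1-b_*^2$ for $\kappa>1$, and to $1$ for $\kappa\le1$.

## Appendix B. Additional Preliminaries and Lemmas

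### B.1 The state evolution map

Let $G\sim\mathcal N(\kappa a,\kappa b)$, $m=\tanh G$ and $D=1-m^2$. Gaussian integration by parts gives the Jacobian of $\Phi$:
$$
J(a,b)=\kappa\begin{pmatrix}\mathbb ED&-\mathbb E[mD]\\ 2\mathbb E[mD]&\mathbb E[D^2-2m^2D]\end{pmatrix}.
$$
Also put $\alpha(a,b)=(\kappa\,\mathbb ED^2)^{1/2}$.

**Lemma B.1.** Let $\kappa>1$.

1. The map $\phi(b)=\Phi_2(0,b)$ has a unique positive fixed point $\bar b$, which attracts $(0,1]$. Also $\Phi_2(a,b)\ge\phi(b)$.
2. At $(0,\bar b)$ we have $J=\operatorname{diag}(\lambda,\phi'(\bar b))$, with $0<\phi'(\bar b)<1<\lambda<\sqrt\kappa$ and $\alpha^2<\lambda$.
3. Every orbit with $a,b>0$ converges to one point $(b_*,b_*)$, and $b_*\ge\bar b$. At this point $\alpha<1$, and $J$ has spectral radius below one.

*Proof.* The function $\phi$ is increasing, $\phi'(0)=\kappa$, and $b\phi'(b)=\mathbb E[GmD]<\phi(b)$. The quantity $\mathbb E[mD]$ has the sign of $a$. These facts prove part 1 and the bounds on $\phi'(\bar b)$.

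At $(0,\bar b)$ we have $\mathbb E[Gm]=\kappa\bar b(1-\bar b)$. The inequality $\mathbb Em^2<\mathbb E[Gm]$ gives $\lambda>1$. Cauchy–Schwarz gives $\kappa(1-\bar b)^2<1$. Since $\mathbb ED^2<\mathbb ED$, part 2 follows.

For part 3, exponential tilting gives
$$
\Phi_1-\Phi_2=e^{-\kappa a+\kappa b/2}\,\mathbb E\big[(\tanh\cdot\operatorname{sech})\big(\mathcal N(\kappa(a-b),\kappa b)\big)\big],
$$
which has the sign of $a-b$. On the diagonal, both components equal
$$
\Psi(b)=1-e^{-\kappa b/2}\,\mathbb E\operatorname{sech}\mathcal N(0,\kappa b)=1-\frac12\int_{\mathbb R} e^{-\kappa b(1+\xi^2)/2}\operatorname{sech}\frac{\pi\xi}2\,d\xi .
$$
Thus $\Psi$ is increasing and strictly concave, with $\Psi'(0)=\kappa$. It has a unique positive fixed point $b_*$, and $b_*\ge\bar b$ because $\Psi\ge\phi$.

For $a>0$, the function $\Phi_1$ is strictly concave in $a$ and vanishes at $a=0$, while $\Phi_2$ increases in $a$. Comparing with the point $(b,b)$ shows that a ratio $a/b\ne1$ moves strictly toward one without crossing it. Since $b$ stays bounded below, compactness shows that the ratio tends to one. Then $b_{t+1}=\Psi(b_t)+o(1)$, so the orbit converges.

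At $(b_*,b_*)$ we have $\mathbb E[mD]=\mathbb E[m^2D]$. The eigenvalues of $J$ are $\alpha^2=\Psi'(b_*)<1$ and the smaller number
$$
\kappa\,\mathbb E[D(1-2m^2)]=-\kappa e^{-\kappa b_*/2}\,\mathbb E\operatorname{sech}''\mathcal N(0,\kappa b_*).
$$
The latter is positive by integration by parts. ∎

**Lemma B.2 (Approximate orbits).** Suppose that $b_0\ge c_0$ and
$$
|(a_{t+1},b_{t+1})-\Phi(a_t,b_t)|\le\ell^{-2}\qquad(t<L\le\ell).
$$
There are constants $\delta\in(0,b_*/4)$, $\varrho<1$ and $C$ such that the following holds for large $\ell$. Let $t_*$ be the first time with $|a_t|\ge\delta$, or $L+1$ if there is none.

1. For $s\le t<t_*$, we have $|a_s|\le C(\varrho^{t-s}|a_t|+\ell^{-2})$ and $|b_s-\bar b|\le C(\varrho^s+\varrho^{t_*-s}+\ell^{-2})$.
2. For $t\ge t_*$, we have $|(a_t,b_t)-(\varsigma b_*,b_*)|\le C(\varrho^{t-t_*}+\ell^{-2})$, where $\varsigma=\operatorname{sign}a_{t_*}$.
3. With $J_t=J(a_t,b_t)$ and $\alpha_t=\alpha(a_t,b_t)$,
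$$
\|J_{t-1}\cdots J_s\|+(\alpha_{t-1}\cdots\alpha_s)^2\le C\lambda^{\min(t,t_*)-\min(s,t_*)} .
$$

*Proof.* By Lemma B.1(1), $b_t$ stays bounded below. Before $t_*$ we have $b_{t+1}=\phi(b_t)+O(a_t^2+\ell^{-2})$. After a bounded number of steps, $b_t$ is therefore within $O(\delta)$ of $\bar b$. From then on $a_{t+1}=(\lambda+O(\delta))a_t+O(\ell^{-2})$. Solve this recursion backward and the recursion for $b_t$ forward. For the first few steps, use $|\Phi_1(a,b)|\ge c'|a|$. This proves part 1.

At time $t_*$, the state lies in a fixed compact subset of the basin of $(\varsigma b_*,b_*)$. After a bounded number of steps it enters a neighbourhood where $\Phi$ contracts in a suitable norm. This proves part 2.

The distances to the relevant fixed points have a bounded sum. Since $J$ and $\alpha$ are Lipschitz, part 3 follows from Lemma B.1. ∎

### B.2 Perturbed systems and derivative norms

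In the rest of this appendix, $y$ and $x$ are deterministic and $b_0\ge c_0$.

**Scales.** The letter $P$ denotes a power of $\ell$ with an absolute exponent. It may change between its finitely many uses, and its exponent does not depend on the following choices. Choose a power $K$ of $\ell$ larger than $\ell^{20}$ and than every $P^4$. Set
$$
R_1=K^{100},\qquad R_0=R_1^{20}.
$$
Choose $c$ so small that $R_0^{20}\le d$, and let $B=3/c$. Then $\ell\ge\log^2n$, $|\gamma|\le CR_0^{-10}$ and $n\ge R_0^{40}$.

For $t\le\ell$, put $\bar t=\min(t,T)$ and
$$
N_t=\lambda^{\bar t/2}+R_1^{-4}\lambda^{\bar t},\qquad
R(t)=\begin{cases}R_0&\text{if }\lambda^t\le n^{1/4},\\ R_1&\text{otherwise.}\end{cases}
$$
These choices give
$$
N_t/\sqrt n\le R(t)^{-3}.\tag{2}
$$

**Systems.** A *system* is specified by three kinds of data:

- activities $\tau_i\in[0,1]$;
- a list of *planted* edges, each with a weight in $[0,1]$;
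- a set of *frozen* vertices, each with a trajectory $\zeta_i\in[-n,n]^\ell$.

Let $\theta_{ij}$ be $\mathbf 1\{U_{ij}\le\tau_i\tau_jp_{ij}\}$ plus the total planted weight on $\{i,j\}$. Given external fields $h=(h_i^t)$, define
$$
Y_i^0=x_i,\qquad
Y_i^{t+1}=\sum_{j\ne i}\theta_{ij}\psi_{ji}^t-\gamma\bar p\,\tau_i\sum_j\tau_jm_j^t,\qquad
\psi^t_{ji}=f(Z_j^t-\psi_{ij}^{t-1}),
$$
with $\psi^{-1}=0$ and $m^{-1}=0$. Here $Z_i^t=h_i^t+Y_i^t$, except that $Z_i^t=h_i^t+\zeta_i^t$ when $i$ is frozen and $t\ge1$. Recursion (1) is the case with all activities one, nothing planted or frozen, and $h=0$.

The superscript $(w)$ denotes the *cavity system*, in which $\tau_w=0$ and the planted edges at $w$ are removed. In it, the other vertices do not depend on $h_w$, $\zeta_w$ or the variables $U_{wj}$.

**Levels.** We use integer levels $k\in[\ell^3,2\ell^3]$. A system has *size $k$* if it has at most $k$ planted edges, at most $k$ frozen vertices, and at most $kR_0$ activities different from one. A statement *holds at level $k$* if, for each deterministic system of size $k$, it fails with probability at most $e^{-k\ell^8}$.

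We apply concentration inequalities with $L=\ell^{12}$. Lowering the level by one then pays for their failure and for a union bound over $e^{\ell^8/2}$ events.

**Probes.** Write $\partial_v^s=\partial/\partial h_v^s$. For a tuple $I$ of vertex–time pairs, let $\partial_I$ be the corresponding mixed derivative and $\operatorname{supp}I$ its set of vertices. A *probe* is a map $\pi F=\mathcal D\partial_IF(0)$, where $\mathcal D$ is one of the following operators.

| Type | $\mathcal D$ | Scale $\nu$ |
|---|---|---|
| scalar | identity | $1$ |
| row | $(\partial_v^s)_{v\le n}$ or $(\partial_v^s\partial_v^{s'})_{v\le n}$ | $KN_t$ |
| signal | $\sum_vy_v\partial_v^0$ | $K\lambda^{\bar t}$ |

Row probes take values in $\mathbb R^n$. Let $|\pi|$ be the total order of differentiation. At time $t$ and level $k$, with $R=R(t)$ and a set $E$ of *exempt* vertices, define
$$
\omega_E(\pi)=\nu\,(|\pi|!)^2\,100^{|\pi|}\,R^{-|\operatorname{supp}I\setminus E|},\qquad
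\|F\|_E=\max_{|\pi|\le k}\frac{|\pi F|}{\omega_E(\pi)} .
$$
Let $[F]_E$ be the same maximum over scalar probes only. We omit $E$ when it is empty. We write $\omega^\circ=\omega/\nu$ and $\widetilde F=F-F(0)$. These norms can only decrease when $t$ increases or $k$ decreases. They obey four rules.

**(N1) Products.** We have $\|FG\|_E\le3\|F\|_E\|G\|_E$. This is the Leibniz rule together with $\sum_j\binom rj^{-1}\le3$. For a cross term $(\partial_vF\,\partial_vG)_v$, bound one factor in Euclidean norm and the other entrywise by a scalar probe.

**(N2) Functions.** Suppose that $\varphi$ is analytic and bounded by $M$ on $|\operatorname{Im}z|\le1$, and $\|\widetilde F\|_E\le1/10$. Then $\|\varphi(F)\|_E\le CM$. This follows from the Taylor series and (N1).

**(N3) Derivatives.** Let $j\notin E\cup\operatorname{supp}I$ and $|\pi|\le k-2$. Then $\pi\partial_j^sF$ and $\pi\partial_j^s\partial_j^{s'}F$ have size at most $P\|\widetilde F\|_E\,\omega_E(\pi)/R$. For other $j$, the bound holds without the factor $1/R$. If $\pi$ is scalar, their root mean squares over $j$ are at most
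$$
PKN_tn^{-1/2}\|\widetilde F\|_E\,\omega_E(\pi).
$$
These statements are immediate from the definitions.

**(N4) Substitution.** Let $w\in E$, and let the functions $G^s$ satisfy $G^s(0)=0$ and $\|G^s\|_E\le K^{-1/2}$. Replacing each $h_w^s$ by $h_w^s+G^s(h)$ at most doubles $\|F\|_E$. To see this, expand in powers of the $G^s$. The terms of degree $r$ contribute at most $(C\ell k^2K^{-1/2})^r\|F\|_E$. Each factor $G^s$ must absorb a derivative, so no derivative of $F$ of order above $k$ occurs.

Rules (N1), (N2) and (N4) also hold for $[\cdot]_E$.

We need one crude deterministic bound. All the functions above are analytic in the fields, weights, frozen trajectories and centering coefficients on a polydisc of radius $n^{-C\ell}$, because one layer enlarges a perturbation by at most $n^C$. By Cauchy's estimates, their norms, and those of their first three derivatives in these parameters, are at most $e^{\ell^5}$.

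**Induction hypothesis.** The echo of a vertex's own output is measured by
$$
\rho^{r,s}=\frac1n\sum_j\tau_jD_j^r\,\partial_j^sY_j^r\qquad(s\ge1).
$$
It vanishes for $s\ge r$. Let $\mathcal H(t)$ be the statement that, for all $r\le t$, all $i$ and $s\ge1$, and all non-scalar probes $\pi$,
$$
\|\widetilde Y_i^r\|_{i}\le K^{-1/2},\qquad [\widetilde Y_i^r]_i\le R^{-1/2},\tag{H1}
$$
$$
\|\rho^{r,s}\|\le R^{-2/3},\tag{H2}
$$
$$
\langle|\pi m^r|^2\rangle^{1/2}\le\ell^2\,\omega(\pi)/K.\tag{H3}
$$
Estimate (Key) is contained in (H1).

Since $\|h_j^r\|_j\le1/100$, hypothesis (H1) and rule (N2) give $\|m_j^r\|_j+\|D_j^r\|_j\le C$. By induction on $r$, they also give
$$
\psi^r_{ji}=\gamma m_j^r-\gamma^2D_j^rm_i^{r-1}+O(|\gamma|^3)\quad\text{in }\|\cdot\|_{i,j}.\tag{3}
$$

In Lemmas B.3–B.5, norms and scales are those of time $t+1$. Each conclusion holds at a level lower than its hypotheses by a bounded amount, except in Lemma B.4, where the loss is $O(\log n)$.

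### B.3 The cavity expansion

Put
$$
W_{wj}=\gamma\big(\mathbf 1\{U_{wj}\le\tau_w\tau_jp_{wj}\}-\tau_w\tau_j\bar p\big),\qquad
S_w^r=\sum_{j\ne w}W_{wj}\,m_j^{r,(w)} .
$$

**Lemma B.3.** Assume $\mathcal H(t)$. Assume also that $\|\widetilde Y_i^{t+1}\|_i\le\Lambda$ for all $i$, where $1\le\Lambda\le n^2$. Then for all $r\le t$ and $i\ne w$,
$$
\|Y_i^{r+1}-Y_i^{r+1,(w)}\|_{i,w}\le P\Lambda/R,\qquad
[Y_i^{r+1}-Y_i^{r+1,(w)}]_{i,w}\le\Lambda/R^2,\tag{4}
$$
$$
\Big\|Y_w^{r+1}-S_w^r-\kappa\tau_w\sum_{s<r}m_w^s\,\rho^{r,s+1,(w)}\Big\|_w\le P\Lambda/R.\tag{5}
$$
For $r<t$ one may take $\Lambda=1$.

*Proof.* We first suppose that $w$ is frozen.

**Adding one edge.** Let $j$ be unfrozen. The weight $\theta_{wj}$ affects the trajectories $Z$ only by adding $\theta_{wj}\psi^s_{wj}$ to $Z_j^{s+1}$. Put $V_j=\sum_s\psi^s_{wj}\partial_j^{s+1}$. Then
$$
\partial_{\theta_{wj}}Y_i^{r+1}=V_jY_i^{r+1}\quad(i\ne w,j),\qquad
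\partial_{\theta_{wj}}Y_w^{r+1}=\psi_{jw}^r+V_jY_w^{r+1}.
$$
The derivative in $\theta_{wj}$ commutes with derivatives in $h$, and it acts as $V_j$ on each $\psi$. Define
$$
\mathsf L_j=\sum_sm_w^s\partial_j^{s+1},\qquad
\mathsf Q_j=\frac12\sum_{s,s'}m_w^sm_w^{s'}\partial_j^{s+1}\partial_j^{s'+1}-\sum_sD_w^sm_j^{s-1}\partial_j^{s+1}.
$$
Since $w$ is frozen, (3) gives
$$
V_j\psi^s_{wj}=O(P|\gamma|^3),\qquad
V_j\psi^r_{jw}=\gamma^2D_j^r\big(m_w^{r-1}+\mathsf L_jY_j^r\big)+O(P|\gamma|^3).
$$
Let $\Delta_j$ denote the change when $\theta_{wj}$ increases by one. Taylor's formula gives
$$
\begin{aligned}
\Delta_jY_i^{r+1}&=\gamma\,\mathsf L_jY_i^{r+1}+\gamma^2\mathsf Q_jY_i^{r+1}+O(P\Lambda|\gamma|^3),\\
\Delta_jY_w^{r+1}&=\gamma\big(m_j^r+\mathsf L_jY_w^{r+1}\big)+\gamma^2\big(D_j^r\,\mathsf L_jY_j^r+\mathsf Q_jY_w^{r+1}\big)+O(P\Lambda|\gamma|^3).
\end{aligned}\tag{6}
$$
In each error term the displayed vertices are exempt. The remainders are bounded using the hypotheses for systems with one more planted edge.

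In the second line, the second derivative in $\theta_{wj}$ contains $2V_j\psi_{jw}^r$. Its contribution $\gamma^2D_j^rm_w^{r-1}$ cancels the second term of (3). This is where the non-backtracking structure is used.

**Adding all edges.** Fix a probe. The vertices $j$ that are frozen, equal to $i$, or in $\operatorname{supp}I$ number at most $P$. Together with the planted edges at $w$, they contribute at most $P\Lambda|\gamma|R^3$ times the weight of the probe. This is negligible, so we may drop or restore these terms.

Increase the activity $u$ of $w$ from $0$ to $\tau_w$. The jumps are given by (6). Between jumps, the centering term contributes $-\gamma\bar p\tau_j\,du$ times the coefficient of $\gamma$ in (6), summed over $j$. The self-term of $w$ is $O(|\gamma|\bar p)$. Hence, up to negligible errors,
$$
Y_i^{r+1}-Y_i^{r+1,(w)}=\sum_j\int\mathsf L_jY_i^{r+1}\,dW_j+\gamma^2\sum_j\int\mathsf Q_jY_i^{r+1}\,dA_j.\tag{7}
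$$

We must justify using the hypotheses along this path. Call $u$ *good* if they hold just before $u$, and also, for each $j$, after planting $\{w,j\}$ with any weight outside a set of measure $e^{-\ell^6}$. This property is predictable. By Fubini's theorem and Markov's inequality, at the cost of one level, the bad $u$ have measure at most $e^{-\ell^6}$ and no edge arrives at a bad time. The crude bound disposes of the exceptional sets. We may therefore set the integrands to zero at bad times.

Every term of $\mathsf L_j$ and $\mathsf Q_j$ contains a derivative at $j$. By (N1) and (N3), a probe of either integrand in (7) has size at most $P\Lambda\,\omega_{i,w}(\pi)/R$. For a scalar probe, its root mean square over $j$ is at most $PK\Lambda R^{-3}\omega_{i,w}(\pi)$, by (2). Lemma A.2 now proves (4), with room for a constant factor.

For $Y_w^{r+1}$, the terms with $\mathsf L_jY_w^{r+1}$ and $\mathsf Q_jY_w^{r+1}$ are bounded in the same way. By Lemma A.2, the remaining terms equal
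$$
\sum_j\int m_j^r\,dW_j+\kappa\sum_sm_w^s\int\rho^{r,s+1}\,du
$$
up to a negligible error. Apply (4) at time $r$ to the system with activity $u$. It shows that $m_j^r$ and $\rho^{r,s+1}$ differ from their cavity versions by at most $P/R$, in $\|\cdot\|_{j,w}$ and $\|\cdot\|_w$ respectively. One more use of Lemma A.2 gives (5).

**Unfreezing.** Take a net of mesh $e^{-\ell^6}$ for $\zeta_w$. It has at most $e^{2\ell^7}$ points. By a union bound and the crude bound, the estimates hold for all $\zeta_w$ simultaneously.

An unfrozen $w$ is obtained by taking $\zeta_w=Y_w(0)$ and replacing $h_w^s$ by $h_w^s+\widetilde Y_w^s(h)$. Only times $s\le t$ occur. The cavity quantities do not depend on $h_w$. So (H1) and (N4) finish the proof. ∎

**Lemma B.4.** $\mathcal H(t)$ implies (H1) at time $t+1$. It also implies (4) and (5) with $\Lambda=1$.

*Proof.* The definition of $Y^{t+1}$ and (3) show that $\Lambda=n^2$ is admissible.

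Apply Lemma A.2 to $\pi S_w^t$, for a probe of positive order. This quantity vanishes if $w\in\operatorname{supp}I$. Otherwise use (H3) for non-scalar probes and (H1) for scalar probes. We obtain
$$
\|\widetilde S_w^t\|_w\le P\big(K^{-1}+R^{-1/2}+|\gamma|R\big).
$$
By (5) and (H2),
$$
\|\widetilde Y_w^{t+1}\|_w\le\tfrac12K^{-1/2}+P\Lambda/R .
$$
Thus $\Lambda$ can be replaced by $\max(1,\Lambda/2)$. After $O(\log n)$ repetitions we have $\Lambda=1$, and the first bound in (H1) follows.

For the second bound, let $I$ be nonempty. If $\operatorname{supp}I$ contains some $w\ne i$, then $\partial_IY_i^{t+1,(w)}=0$. By (4),
$$
|\partial_IY_i^{t+1}|\le R^{-2}\omega_{i,w}(\pi)=R^{-1}\omega_i(\pi).
$$
If $\operatorname{supp}I=\{i\}$, then $\partial_IS_i^t=0$. In this case (5) and (H2) give the bound $PR^{-2/3}\omega_i(\pi)$. ∎

### B.4 Averages over the vertices

Let $c_{t,s}=\langle m^tm^s\rangle$. Let $(G_t)$ be Gaussian with means $\kappa a_t$ and covariances $\kappa c_{t,s}$. For a non-scalar probe $\pi$, put
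$$
v^t=\big(\langle y\,\pi m^t\rangle,\ 2\langle m^t\,\pi m^t\rangle\big),\qquad \sigma_t=\langle|\pi m^t|^2\rangle^{1/2}.
$$
All these quantities are evaluated at $h=0$.

**Lemma B.5.** Assume $\mathcal H(t)$, and let $\varepsilon=R^{-1/5}$. For $s\le t$ and a fixed bounded $\varphi$ with three bounded derivatives,
$$
\langle\varphi(yZ^{t+1},yZ^{s+1})\rangle=\mathbb E\varphi(G_t,G_s)+O(\varepsilon),\qquad c_{t+1,0}=a_0a_{t+1}+O(\varepsilon).\tag{8}
$$
For every non-scalar probe,
$$
|v^{t+1}-J_tv^t|\le\varepsilon\,\frac{\omega(\pi)}K,\qquad
\sigma_{t+1}\le\alpha_t\sigma_t+C|v^t|+C\omega^\circ(\pi)+\sqrt\varepsilon\,\frac{\omega(\pi)}K .\tag{9}
$$
The constant in the last inequality depends on a lower bound for $b_t$.

*Proof.* Fix $\pi$. Call a vertex *ordinary* if it has activity one, is unfrozen, meets no planted edge, and lies outside $\operatorname{supp}I$. The other $O(kR_0)$ vertices contribute negligibly to the averages in the statement. Put
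$$
\xi_o=\Big(Y_o^{t+1},Y_o^{s+1},\frac{\pi Y_o^{t+1}}{\omega(\pi)}\Big),\qquad
\eta_j=\Big(m_j^t,m_j^s,\frac{\pi m_j^t}{\omega(\pi)}\Big).
$$

**Sampling.** Choose a uniformly random set $O$ of $\lfloor\sqrt R\rfloor$ ordinary vertices, independently of the graph. Remove them one at a time and apply (4). For $j\notin O\cup\operatorname{supp}I$, this changes $\eta_j$ by at most $PR^{-1/2}$.

For $o\in O$, the difference $\eta_j^{(o)}-\eta_j^{(O)}$ is independent of the edges at $o$. Hence (5), (H2) and Lemma A.2 give
$$
\xi_o=\sum_{j\notin O}W_{oj}\,\eta_j^{(O)}+O(PR^{-1/2}).
$$
Given the system without $O$, these sums are independent for different $o$.

Let $\Theta(z,z',X)$ have one of the forms $\varphi(z,z')$, $\varphi(z)X$ or $\varphi(z)|X|^2$. For ordinary $j$, the variable $y_oW_{oj}$ has mean $\kappa y_j/n$ and variance $(\kappa/n)(1+O(|\gamma|))$. The third absolute moments sum to $O(|\gamma|)$, and $|\eta_j^{(O)}|\le CR$. Lindeberg's replacement by Gaussians therefore changes the expectation of $\Theta$ by $O(|\gamma|R^2)$. This bound is dimension-free because $\Theta$ is at most quadratic in $X$.

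Now apply concentration twice. First apply it to the independent sums, truncated at $P$. Then apply it to the choice of $O$, using the bound on $X$ from Lemma B.4. The result is
$$
\langle\Theta(y\xi)\rangle=\mathbb E\,\Theta(\Xi)+O(PR^{-1/4}),\tag{10}
$$
where $\Xi=(G_t,G_s,X)$ is Gaussian with mean $\kappa\langle y\eta\rangle$ and covariance $\kappa\langle\eta\otimes\eta\rangle$. This proves the first part of (8). Inserting the deterministic factor $y_o\tanh x_o$ into the same argument proves the second.

**Derivatives.** Expand $\tanh$ at $Z_j^{t+1}(0)$. For ordinary $j$, Lemma B.4 gives
$$
\pi m_j^{t+1}=D_j^{t+1}\,\pi Y_j^{t+1}+e_j+O\big(R^{-1/2}\omega(\pi)\big).
$$
Indeed, in a term with at least two factors $\widetilde Y_j^{t+1}$, one factor can be bounded by the scalar norm.

The vector $e_j$ collects the terms containing $h_j^{t+1}$. It is zero for a signal probe. For a row probe, it is supported on coordinate $j$ and has size at most $C\omega^\circ(\pi)$. Thus the $e_j$ contribute at most $C\omega^\circ(\pi)$ to $\sigma_{t+1}$, but only $C\omega^\circ(\pi)/\sqrt n$ to $v^{t+1}$.

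Apply (10) with $\Theta=X\operatorname{sech}^2z$ and with $\Theta=2X\tanh z\operatorname{sech}^2z$. Gaussian integration by parts gives the first inequality in (9).

Finally, decompose $X$ into its mean, its regression on $G_t$, and an independent remainder. This gives
$$
\omega(\pi)\big(\mathbb E[|X|^2\operatorname{sech}^4G_t]\big)^{1/2}\le\alpha_t\sigma_t+C|v^t|.
$$
Using (10) with $\Theta=|X|^2\operatorname{sech}^4z$ proves the second inequality. ∎

### B.5 Closing the induction

For times beyond $T$, a statement about a system at level $k$ is asserted only on that system's event
$$
\mathcal E_k=\{|a_T|\ge\tfrac14b_*(1+1/k)\}.
$$

**Lemma B.6.** For every $t\le\ell$, the statement $\mathcal H(t)$ holds at level $\ell^3$. So do (8) and (9) at all earlier times.

*Proof.* At $t=0$, (H1) and (H2) are trivial. A probe of $m_j^0=\tanh(x_j+h_j^0)$ vanishes unless $\operatorname{supp}I\subseteq\{j\}$. Hence $|v^0|+\sigma_0\le C\omega^\circ(\pi)$, which gives (H3). For row probes we also have $|v^0|\le CR_0n^{-1/2}\omega^\circ(\pi)$. We start at level $2\ell^3$.

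Assume the claim at time $t$, and first suppose that $t<T$. Lemma B.4 gives (H1) at time $t+1$. By (8), the sequence $(a_r,b_r)_{r\le t+1}$ satisfies the hypothesis of Lemma B.2. In particular $b_r$ is bounded below, so (9) holds with a uniform constant.

**Proof of (H3).** Solve the first recursion in (9) using Lemma B.2(3). For a row probe and $r\le t+1$,
$$
|v^r|\le C\omega^\circ(\pi)\lambda^{\bar r}\Big(\frac{R_0}{\sqrt n}+\sum_{s\le r}R(s)^{-1/5}\big(\lambda^{-\bar s/2}+R_1^{-4}\big)\Big)
\le C\omega^\circ(\pi)R_1^{-4}\lambda^{\bar r}.
$$
For early times we used $R_0^{-1/5}=R_1^{-4}$, and for later times $\lambda^{-\bar s/2}\le n^{-1/8}$. This step is the reason for having two values of $R$.

For a signal probe, the same calculation gives
$$
|v^r|\le C\omega^\circ(\pi)\lambda^{\bar r}.\tag{11}
$$
In both cases, the second recursion in (9) and Lemma B.2(3) give $\sigma_{t+1}\le C\ell\,\omega(\pi)/K$. This proves (H3).

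**Proof of (H2).** Apply $\partial_w^s$ to (5), for $1\le s\le r\le t$. The cavity quantities do not depend on $h_w$, so
$$
\partial_w^sY_w^{r+1}=\kappa\tau_w\sum_{s'}(\partial_w^sm_w^{s'})\,\rho^{r,s'+1,(w)}+O(P/R)
$$
in $\|\cdot\|_w$. By (H2), this first shows that $\|\partial_w^sY_w^{r+1}\|_w\le PR^{-2/3}$. The terms with $s'\ne s$ are therefore $O(PR^{-4/3})$. By (4), we may also remove the superscript $(w)$.

Multiply by $\tau_wD_w^{r+1}$ and average over $w$. By (H1), the function $\langle D^{r+1}D^s\rangle$ differs from its value at $h=0$ by $O(K^{-1/2})$ in norm. Put $\beta_{r,s}=\kappa\langle D^rD^s\rangle$ at $h=0$. Then
$$
\|\rho^{r+1,s}\|\le\big(\beta_{r+1,s}+CK^{-1/2}\big)\|\rho^{r,s+1}\|+P/R.\tag{12}
$$

We claim that $\beta_{r,s}\le1$ for $r>s$, unless $r$ or $s$ is within a fixed distance of $0$ or $t_*$. There are two cases.

- Suppose both times are well after $t_*$. By (8) and Cauchy–Schwarz, $\beta_{r,s}$ is at most $\alpha(b_*,b_*)^2<1$ plus a small error.
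- Suppose $s$ is well before $t_*$. Put $\chi_{r,s}=c_{r,s}/\sqrt{b_rb_s}$. Functions of two jointly Gaussian variables have correlation at most that of the variables, in absolute value. So (8) gives
$$
|\chi_{r+1,s+1}|\le|\chi_{r,s}|+C|a_s|+\ell^{-2},\qquad |\chi_{r+1,0}|\le C|a_0|+\ell^{-2}.
$$
By Lemma B.2(1), $|\chi_{r,s}|\le C(\varrho^{t_*-s}+\ell^{-1})$. The two Gaussian fields are thus nearly independent. Hence $\beta_{r,s}$ is close to $\kappa(1-\bar b)^2$ or to $\kappa(1-\bar b)(1-b_*)$. Both numbers are below one by Lemma B.1.

This proves the claim. Now iterate (12) until $\rho$ vanishes. A bounded number of the coefficients $\beta$ are exceptional, and each is at most $\kappa$. Since $\ell K^{-1/2}\le1$, we obtain
$$
\|\rho^{t+1,s}\|\le C\ell P/R\le R^{-2/3}.
$$

**Times beyond $T$.** The proofs compare a system only with auxiliary systems obtained by changing at most $\sqrt{R_1}+1$ vertices and their edges. Estimate (4) at time $T$ is unconditional. It shows that their values of $a_T$ differ by at most $R_1^{-1}$. This is much smaller than the gap between the thresholds defining $\mathcal E_k$ and $\mathcal E_{k-1}$.

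Consequently, on $\mathcal E_{k-1}$ for the given system, each auxiliary system satisfies $\mathcal E_k$ outside an event of the permitted probability. The induction hypothesis is therefore available for it. The definition of a good time in Lemma B.3 is unchanged, so it remains predictable. On $\mathcal E_k$ we also have $t_*\le T$, so the exponent in Lemma B.2(3) is at most $\bar t-\bar s$. The induction step is then the same as above.

Each layer costs $O(\log n)$ levels. The total loss is $O(\ell\log n)<\ell^3$. ∎

## Appendix C. Proofs of Main Theorems

### C.1 Proof of Theorem 4.4

Apply Lemma B.6 and (8) to the unperturbed system. The error is $O(R_1^{-1/5})\le\ell^{-2}$. The condition $|a_T|\ge b_*/2$ implies every event $\mathcal E_k$. ∎

### C.2 Proof of Theorem 4.2

With probability tending to one, $b_0\in[2c_0,1-2c_0]$ for some fixed $c_0>0$. Condition on such labels and features.

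For $z\in[0,n^{-1/2}]$, let $a_t(z)$ be the overlap obtained from the features $x+zy$ on the same graph. Take a net of mesh $e^{-\ell^6}$ in $z$ and use the crude bound. With probability tending to one, the conclusions of Lemma B.6 through time $T$ then hold for all these $z$ at once, up to constant factors.

**Growth of the signal.** Take the signal probe with $I$ empty. The first component of $v^t$ is $v_1^t=a_t'(z)$, and $v_1^0=1-b_0(z)\ge c_0$. Since $|J_{12}(a,b)|\le C|a|$, equations (9) and (11) give
$$
v_1^{r+1}=(J_r)_{11}\,v_1^r+O\big((|a_r|+\ell^{-2})\lambda^r\big).
$$
Let $t\le T$, and suppose that $|a_r(z)|<\delta_1\le\delta$ for all $r<t$. By Lemma B.2(1), we have $\sum_{r<t}|a_r|\le C\delta_1+o(1)$. The same lemma shows that $\prod_{r=s}^{t-1}(J_r)_{11}$ lies between two positive constant multiples of $\lambda^{t-s}$. Fixing $\delta_1$ small enough, we obtain
$$
a_t'(z)\ge c'\lambda^t.\tag{13}
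$$

**Escape.** For $\eta\in(0,1]$, let
$$
\mathcal A_t=\{z\in[0,\eta/\sqrt n]:\ |a_r(z)|<\delta_1\text{ for all }r\le t\}.
$$
If $\mathcal A_{t-1}$ is an interval, then $a_t$ is increasing on it by (13). By induction, $\mathcal A_t$ is an interval of length at most $C\lambda^{-t}$.

Finite Fisher information bounds the squared Hellinger distance between the laws of $g_i$ and $g_i\pm z$ by $Cz^2$. Given $y$, the laws of $x$ and $x+zy$ are therefore within total variation distance $C\eta$. Averaging over $z\in[0,\eta/\sqrt n]$ gives
$$
\mathbb P\big(|a_r|<\delta_1\text{ for all }r\le t\big)\le C\eta+\frac{C\sqrt n}{\eta\lambda^t}+o(1).
$$
Choose $t=\lceil k_*+s\rceil$, where $s=\min(s_n/2,\log\log\log n)$, and take $\eta=\lambda^{-s/2}$. The right side tends to zero, and $T-t\to\infty$.

**Convergence.** Once $|a_r|\ge\delta_1$, Lemma B.2(1) gives $t_*\le r+C$. By Lemma B.2(2), $|a_T|\ge b_*/2$. Hence (8) holds up to time $\ell$. Lemma B.2(2) then gives $(a_k,b_k)\to(\varsigma b_*,b_*)$ uniformly over the stated depths.

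By Theorem 4.4, the empirical law of $\varsigma y_iZ_i^k$ converges to that of $G_*\sim\mathcal N(\kappa b_*,\kappa b_*)$, again uniformly. This law has no atom at zero, so the accuracy converges to $\mathbb P(G_*>0)$.

**Optimality.** Let $\mu=0$, so that the features are independent of the graph and the labels. Put $M_{ij}=\mathbb E[y_iy_j\mid A]$. We have
$$
\frac1{n^2}\sum_{i,j}(y_iy_j-m_i^km_j^k)^2=1-2a_k^2+b_k^2\to1-b_*^2 .
$$
By Theorem A.3, this limit is the minimum mean squared error. The orthogonality property of conditional expectation gives
$$
n^{-2}\,\mathbb E\|M-m^k(m^k)^\top\|_F^2\to0 .
$$
For any estimator $\hat y\in\{\pm1\}^n$, it follows that
$$
\mathbb E\langle\hat y\,y\rangle^2=n^{-2}\,\mathbb E[\hat y^\top M\hat y]\le\mathbb E\langle|m^k|\rangle^2+o(1)\to\big(\mathbb E|\tanh G_*|\big)^2 .
$$
The density of $G_*$ at $-z$ is $e^{-2z}$ times its density at $z$. Hence $\mathbb E|\tanh G_*|=2\,\mathbb P(G_*>0)-1$. The accuracy of $\hat y$ up to a global sign is $(1+|\langle\hat y\,y\rangle|)/2$, so its expectation is at most $\mathbb P(G_*>0)+o(1)$. ∎
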